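\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Lap}{Lap}

\begin{document}

\title{Optimal Separations of Oblivious and Adaptive\\ Differential Privacy for Real-Valued Functions\\ under Continual Observation}
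\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much adaptively chosen inputs can increase the additive error of privately tracking a real-valued function of a stream. Bun, Gaboardi, and Wagaman (2026) separated oblivious from adaptive continual observation with a search problem. Li, Wang, and Ye (2026) did so with a selection problem under relative error. Both separations use the adversary's ability to invalidate one of many correct answers.

We construct a real-valued function of sensitivity at most $1$ that an $(\eps,0)$-DP algorithm tracks to within $1$ on oblivious streams of length $T$. On adaptive streams, every $(1,T^{-C})$-DP algorithm has error $\widetilde\Omega(\sqrt T)$, where $C$ depends only on $\eps$. If the function may change by at most $1$ per time step, the lower bound is $\widetilde\Omega(T^{1/3})$. Both exponents are optimal. A second construction gives the same bounds against $(\frac15,\frac1{20})$-DP adaptive algorithms, with an oblivious algorithm whose $\delta$ is negligible.
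\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An algorithm that is differentially private (DP) \cite{DMNS06} under \emph{continual observation} \cite{DNPR10,CSS11} reads one record per time step and publishes an answer after each. Its whole sequence of answers must hide any single record. In the \emph{oblivious} setting the stream is fixed beforehand. In the \emph{adaptive} setting, formalized by Jain, Raskhodnikova, Sivakumar, and Smith \cite{JRSS23}, each record may depend on the earlier answers.

The work of \cite{JRSS23} exhibits a real-valued function of sensitivity $1$ whose additive error grows by a factor of $\widetilde\Omega(T^{1/3})$ from the batch model to the oblivious setting. It asks for a separation of the same kind between the oblivious and adaptive settings. Bun, Gaboardi, and Wagaman \cite{BGW26} gave the first separation. Their search problem is solved for exponentially many steps by an $(\eps,0)$-DP oblivious algorithm, while every $(\frac15,\frac1{20})$-DP adaptive algorithm fails within a constant number of steps. Li, Wang, and Ye \cite{LWY26} then obtained a polynomial gap for selecting an attribute with a small sum, provided that a relative error is also allowed.

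These problems have many unrelated correct answers. The adversary sees which one the algorithm chose, makes it incorrect, and so forces a fresh choice. This attack has no direct analogue when the task is to estimate a number, since all correct answers are then close together.
\begin{center}
\emph{How much can adaptivity increase the additive error\\ of privately tracking one real-valued function?}
\end{center}
We show that the increase can be as large as the generic upper bound permits.

\subsection{Our Results}

The \emph{drift} of a function of a stream is the most it can change in one time step. For a horizon $T$ and a drift bound $D\ge1$, put
\[
W=\min\bigl\{\sqrt T,\ (DT)^{1/3}\bigr\}.
\]
Error means additive error at all time steps simultaneously, with probability $0.99$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a constant $C$ with the following property. Let $T$ be sufficiently large, let $D\ge1$, and take either of the settings
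\begin{enumerate}
\item[(a)] $\delta=0$ and $(\eps',\delta')=(1,T^{-C})$;
\item[(b)] $\delta=T^{-\log_2T}$ and $(\eps',\delta')=(\frac15,\frac1{20})$.
\end{enumerate}
There are a finite set $\cX$ and a function $f:\cX^{\le T}\to\R$, of sensitivity at most $1$ and drift at most $D$, such that:
\begin{enumerate}
\item Under \textbf{oblivious} continual observation, some $(\eps,\delta)$-DP algorithm has error $1$ for $f$.
\item Under \textbf{adaptive} continual observation, no $(\eps',\delta')$-DP algorithm has error $W/\log^CT$ for $f$.
\end{enumerate}
\end{theorem}

Periodic recomputation gives adaptive error $\widetilde O(W)$ for every such function (Proposition~\ref{prop:upper}), so the theorem is tight for every $D$. The case $D=1$ answers the question of \cite{JRSS23} with the same error measure and exponent as their batch separation. Large $D$ shows that the worst ratio of adaptive to oblivious error, over all real-valued functions, is $\widetilde\Theta(\sqrt T)$. No promise is made about the input stream.

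Setting (a) keeps the oblivious privacy guarantee of \cite{BGW26}, and setting (b) keeps its adaptive privacy parameters. We do not obtain both for one function. Our functions are also artificial: they depend on the order of the records, the universe $\cX$ is very large, and we make no claim of efficiency.

The idea is to make a numerical estimate betray a choice. The algorithm must estimate $m$ points on a cycle of length $M$ whose edges carry labels. Passing to a neighboring input can move points across edges with certain labels, and the private data decides which. A private algorithm can cut the cycle at a label that cannot be crossed and report only the arc containing each point. We prove a converse. When $m$ is somewhat larger than $M^2$, every private estimate singles out such a label, even if its error is a small constant fraction of $M$. An oblivious algorithm can keep using labels that concern one small part of the data. An adaptive adversary detects that part and withdraws its labels, until too much of the data has been revealed.

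This argument runs on a specially designed graph of neighboring inputs. Section~\ref{sec:transfer} turns a problem on any such graph into a low-sensitivity function defined on all streams. The stream length depends on the degree of the graph but not on its size. Sections~\ref{sec:pure} and~\ref{sec:const} construct the graphs for settings (a) and (b).

\subsection{Related Work}

The closest results are \cite{BGW26}, which builds on the correlated vector queries of \cite{BSU17}, and \cite{LWY26}. For selection with constant relative error in high dimension, \cite{LWY26} proves polylogarithmic additive error in the oblivious setting. Its adaptive lower bounds are $\widetilde\Omega(T^{1/3})$ for $\delta=o(T^{-3})$ and $\Omega(\sqrt T)$ for pure DP. For the two numerical tasks studied there, the oblivious and adaptive bounds agree. Cohen, Gribelyuk, Manurangsi, and Stemmer \cite{CGMS26} give adaptive algorithms, with multiplicative error, for a broad class of numerical tasks. Pure oblivious privacy implies pure adaptive privacy \cite{DMRST22}, so the algorithm of setting (a) loses only its accuracy on adaptive streams.

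We use several known ideas. Withdrawing the option that an algorithm has just used is the adaptive strategy of \cite{AFKT23,LWY26}. Our scores are a form of fingerprinting \cite{BUV14}. Section~\ref{sec:pure} combines a packing argument \cite{HT10} with symbol-by-symbol search, as in the bounds for online thresholds in \cite{BSU17}. Posing a query by repeating a record comes from \cite{JRSS23}, and our margins play the role of the distances in propose-test-release \cite{DL09}. Privacy on general neighbor graphs is studied in \cite{DMS21}. Our encoding uses groups of large girth \cite{Big89}, a path coloring in the style of \cite{AGHR02}, and the $\Z_2$-homology covers that Arzhantseva, Guentner, and \v Spakula \cite{AGS12} used for coarse embeddings.

\subsection{Open Questions}

\emph{Can one function combine a pure oblivious algorithm with an $\widetilde\Omega(W)$ lower bound for constant $\delta'$?} It would also be interesting to know whether the gap of Theorem~\ref{thm:main} can occur for an efficiently computable function, or for one that ignores the order of the records.

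\section{Preliminaries}

Throughout, $\eps\in(0,1]$ is fixed, $T$ is sufficiently large in terms of $\eps$, and $d=\lceil\log_2T\rceil$. Constants may depend on $\eps$, and $\widetilde O$ hides powers of $\log T$. Ties are broken by a fixed rule.

Distributions $P,P'$ are \emph{$(\eps,\delta)$-indistinguishable}, written $P\approx_{\eps,\delta}P'$, if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for every event $E$. We use post-processing, basic composition, and the Laplace mechanism \cite{DMNS06}. We also use \emph{group privacy}: the ends of a chain of $s$ steps of $\approx_{\eps,\delta}$ are $(s\eps,\ \delta\sum_{i=0}^{s-1}e^{i\eps})$-indistinguishable.

The next fact, which follows directly from the formulas, lets us pass gradually from one distribution to another.

\begin{fact}\label{fact:mix}
For $\eta\in(0,1]$ and $H\ge1$, let $L=L(\eta,H)=2\lceil\eta^{-1}\ln(2H/\eta)\rceil$ and $\lambda(s)=1/(1+e^{\eta(L/2-s)})$.
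\begin{enumerate}
\item The function $\lambda$ is increasing, and $\lambda(0)=1-\lambda(L)\le\eta/(2H)$.
\item When $s$ changes by $1$, both $\lambda(s)$ and $1-\lambda(s)$ change by a factor of at most $e^\eta$.
\item If $P'\le HP$ pointwise and $0\le p\le\eta/(2H)$, then $(1-p)P+pP'\approx_{\eta,0}P$.
\end{enumerate}
\end{fact}

\subsection{Differential Privacy under Continual Observation}

An algorithm receives $T$ records from $\cX$ one at a time and outputs a real number after each. Two streams of equal length are \emph{neighbors} if they differ in at most one position.

\begin{definition}[Privacy \cite{DNPR10,CSS11,JRSS23}]
An algorithm is $(\eps,\delta)$-DP under \textbf{oblivious} continual observation if its output sequences on any two neighboring streams are $(\eps,\delta)$-indistinguishable.

In the adaptive privacy game, an adversary picks each record after seeing all earlier outputs. At one step of its choice it submits two records, and a hidden bit decides which one the algorithm receives. The algorithm is $(\eps,\delta)$-DP under \textbf{adaptive} continual observation if, for every adversary, its views (coins and transcript) under the two values of the bit are $(\eps,\delta)$-indistinguishable.
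\end{definition}

\begin{definition}[Sensitivity, drift, and error]
Let $f:\cX^{\le T}\to\R$. Its \emph{sensitivity} is the maximum of $|f(s)-f(s')|$ over neighbors $s,s'$. Its \emph{drift} is the same maximum over pairs in which $s'$ extends $s$ by one record. An algorithm has \emph{error $\alpha$} for $f$ if, with probability at least $0.99$, every output is within $\alpha$ of the value of $f$ on the current prefix. This must hold for every fixed stream in the oblivious setting, and for every adversary that picks the records in the adaptive setting.
\end{definition}

The following upper bound is the recomputation algorithm of \cite{JRSS23}, with the drift made explicit.

\begin{proposition}\label{prop:upper}
Let $\eps'\in(0,1]$ and $\delta'\in(0,\frac12]$. Every $f$ of sensitivity at most $1$ and drift at most $D$ has an $(\eps',\delta')$-DP algorithm with error $O(W\sqrt{\log T\log(1/\delta')}/\eps')$ under adaptive continual observation.
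\end{proposition}

\begin{proof}
Let $b=\lceil(T/D^2)^{1/3}\rceil$. Release $f$ plus Gaussian noise at times $1,b+1,2b+1,\dots$, and repeat the last release in between. Repeating adds error at most $D(b-1)\le W$. There are $O(W^2)$ releases. Given the adversary's view so far, the values of $f$ on the two sides of the privacy game differ by at most $1$. By adaptive composition of Gaussian mechanisms \cite{BS16}, standard deviation $O(W\sqrt{\log(1/\delta')}/\eps')$ suffices. A union bound gives the error.
\end{proof}

If any real-valued $f$ has a $(1,\frac12)$-DP oblivious algorithm with error $\alpha$, then its sensitivity is at most $2\alpha$. Otherwise privacy would give $0.99\le0.01e+\frac12$. So for inverse-polynomial $\delta'$, the adaptive error of $f$ is $\widetilde O(\alpha\sqrt T)$ with no further assumption.

\section{From Graph Problems to Streams}\label{sec:transfer}

We view $\Z_M$ as a cycle with its path distance, and write $\phi(u)=e^{2\pi\mathrm{i}u/M}$. The map $\phi$ is $(2\pi/M)$-Lipschitz.

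\begin{definition}[Graph problem]
A \emph{graph problem} consists of a finite graph $G$ of maximum degree at most $\Delta$, a finite query set $\cQ$, positive integers $R,M,m,\kappa$, and a \emph{target} $w_q(v)\in\Z_M^m$ for each vertex $v$ and each \emph{history} $q\in\cQ^{<R}$. For each $q$, targets at adjacent vertices are within distance $\kappa$ in every coordinate.

An algorithm for the problem is given a vertex $v$. In round $r=1,\dots,R$ it estimates the target for the history $q=(q_1,\dots,q_{r-1})$, and then receives $q_r$. We consider two kinds of algorithm.
\begin{itemize}
\item An \textbf{oblivious $(\eps,\delta)$-solver} outputs vectors in $\Z_M^m$. For each fixed query sequence, its output sequences at adjacent vertices are $(\eps,\delta)$-indistinguishable. For each fixed query sequence and vertex, with probability at least $0.995$, all outputs are within $\kappa$ of their targets in every coordinate.
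\item An \textbf{adaptive $(\eps',\delta')$-solver} outputs vectors $a^r\in\mathbb C^m$ with $|a^r_t|\le1$. It faces an \emph{analyst}, a deterministic rule that chooses $q_r$ from $a^1,\dots,a^r$. For each analyst, the transcripts at adjacent vertices are $(\eps',\delta')$-indistinguishable. For each analyst and vertex $v$, with probability at least $0.99$ the run is \emph{accurate}: $|a^r_t-\phi(w_q(v)_t)|\le\frac12$ for all $r$ and $t$.
\end{itemize}
\end{definition}

\begin{theorem}[Transfer to streams]\label{thm:transfer}
Let $K\ge3$ be an integer and $\delta\in[0,1)$. Suppose that a graph problem has an oblivious $(\frac{\eps}{9K},\frac{\delta}{9K})$-solver and no adaptive $(\eps',\delta')$-solver. Let $H=T^2M^{mR}$ if $\delta=0$, and $H=T^2/\delta$ otherwise. Put
\[
A=M+L(\tfrac\eps3,H)+1,\qquad n=\bigl\lceil2^9(2\Delta)^{K/(K-1)}A\bigr\rceil,\qquad Z=20\bigl(K\kappa+\tfrac{\ln T}\eps\bigr),
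\]
and assume
\begin{equation}\label{eq:length}
n+R\bigl(2A+(2m+1)\lceil M/D\rceil\bigr)\le T.
\end{equation}
Then there is a function $f$ on a finite universe, of sensitivity at most $1$ and drift at most $D$, that has an $(\eps,\delta)$-DP algorithm with error $1$ in the oblivious setting and no $(\eps',\delta')$-DP algorithm with error $M/(4Z)$ in the adaptive setting.
\end{theorem}

The stream will begin with an encoding of a vertex. For the lower bound, adjacent vertices need neighboring encodings. For the upper bound, neighboring strings must decode to nearby vertices even when many of their positions are corrupted. The next lemma provides both properties.

\begin{lemma}[Encoding]\label{lem:encode}
Let $G$ be a finite graph on $V$ of maximum degree at most $\Delta$. Let $\Delta,A\ge1$ and $K\ge3$ be integers, and let $n$ be as above. There are a finite alphabet $\Sigma$, a randomized map $\Enc:V\to\Sigma^n$, a map $\Dec:\Sigma^n\to V$, and a \emph{margin} $g:\Sigma^n\to\{0,\dots,A\}$ such that:
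\begin{enumerate}
\item Always $\Dec(\Enc(v))=v$ and $g(\Enc(v))=A$.
\item For adjacent $v,v'$, the strings $\Enc(v)$ and $\Enc(v')$ can be coupled to differ in exactly one position.
\item If $z,z'\in\Sigma^n$ are neighbors, then $|g(z)-g(z')|\le1$. If both margins are positive, then $\Dec(z)$ and $\Dec(z')$ are within distance $3K$ in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: large girth.} Let $\Delta'=2\Delta$. Greedily split the edges of $G$ into $\Delta'$ matchings. Let $\tau_i$ be the involution of $V$ that swaps the ends of each edge of the $i$th matching. Next take a ball of radius $30KA$ in the $\Delta'$-regular tree, properly edge-colored by $[\Delta']$. Let $\gamma_i$ swap the ends of each edge of color $i$ in the ball, and let $\Gamma$ be the finite group that the $\gamma_i$ generate. A nonempty word of length at most $30KA$ with no two consecutive letters equal moves the center of the ball, so it is not the identity.

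Let $G^+$ be the graph on $V\times\Gamma$ that joins $(v,\gamma)$ to $(\tau_iv,\gamma_i\gamma)$ for each $i$. It is $\Delta'$-regular and has girth greater than $30KA$. Projection to $V$ does not increase distances. Write $\dist$ for distance in $G^+$.

\emph{Step 2: a coloring.} We color the edges of $G^+$ by $[n]$ so that, for $1\le r\le8A$, every path with $Kr$ edges has more than $r$ colors. Under a uniformly random coloring, a given path with $s=Kr$ edges fails with probability at most
\[
\binom nr\Bigl(\frac rn\Bigr)^{Kr}\le\Bigl(e\bigl(\tfrac rn\bigr)^{K-1}\Bigr)^r\le\bigl(e\,64^{1-K}\Delta'^{-K}\bigr)^r\le(8\Delta')^{-s}.
\]
Give this path weight $(4\Delta')^{-s}$. By the Lov\'asz local lemma, it suffices that each failure probability be at most the path's weight times the product of $(1-\text{weight})$ over paths sharing an edge with it. An edge lies on at most $s'\Delta'^{s'-1}$ paths with $s'$ edges, so the paths through it have total weight at most $\sum_{s'}s'4^{-s'}<\frac12$. The product is therefore at least $2^{-s}$, as required.

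\emph{Step 3: codewords.} Fix a root in each component of $G^+$. Let $u$ be a vertex with root $o$. For each edge set $F$ whose set of odd-degree vertices is $\{u\}\triangle\{o\}$, form the string whose $i$th symbol is
\[
\bigl(o,\ \{\text{edges of $F$ with color $i$}\}\bigr).
\]
Let $C_u$ be the nonempty set of these strings. Define $\Enc(v)$ by choosing $\gamma\in\Gamma$ uniformly and then a uniform element of $C_{(v,\gamma)}$. Toggling an edge $uu'$ in $F$ is a bijection $C_u\to C_{u'}$ that changes exactly one symbol. Since $\gamma_i\gamma$ is uniform when $\gamma$ is, item~2 follows.

Suppose that $u\ne u'$ have codewords differing in $r\le8A<n$ positions. They have the same root, so $F\triangle F'$ contains a path from $u$ to $u'$. This path has at most $r$ colors, hence fewer than $Kr$ edges. Writing $r_z(u)$ for the Hamming distance from $z$ to $C_u$, we obtain
\begin{equation}\label{eq:code}
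\dist(u,u')\le K\bigl(r_z(u)+r_z(u')\bigr)\quad\text{whenever }r_z(u),r_z(u')\le4A.
\end{equation}

\emph{Step 4: decoding.} Let $g(z)=\max\{0,A-\min_ur_z(u)\}$. This changes by at most $1$ between neighbors. If $g(z)=0$, choose $\Dec(z)$ arbitrarily. Otherwise let $U_z=\{u:r_z(u)\le4A\}$ and
\[
\Phi_z(p)=\max_{u\in U_z}\bigl(\dist(p,u)-2Kr_z(u)\bigr).
\]
Let $\pi(z)$ be a vertex of $G^+$ minimizing $\Phi_z$, and let $\Dec(z)$ be its projection to $V$. If $u_0$ minimizes $r_z$, then $\Phi_z(u_0)\le0$ by \eqref{eq:code}. Hence $\dist(\pi(z),u)\le2Kr_z(u)$ for all $u\in U_z$. This proves item~1.

Now let $z,z'$ be neighbors with positive margins, so $r_z(u_0),r_{z'}(u_0)\le A$. The sets $U_z,U_{z'}$ and the vertices $\pi(z),\pi(z')$ lie in the ball of radius $5KA$ around $u_0$. By the girth bound, this ball is a tree whose distances agree with $\dist$. For $p$ in the ball and $u\in U_z$, \eqref{eq:code} gives
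\[
\dist(p,u)-2Kr_z(u)\le\dist(p,u_0)-2Kr_z(u_0)+K\bigl(3r_z(u_0)-r_z(u)\bigr).
\]
So any $u$ attaining $\Phi_z(p)$ has $r_z(u)\le3A$, and thus lies in $U_{z'}$. The same holds with $z$ and $z'$ exchanged. Therefore $|\Phi_z-\Phi_{z'}|\le2K$ on the ball.

Let $\pi(z)=p_0,\dots,p_s=\pi(z')$ be the tree path, and suppose $s\ge2$. Let $u$ attain $\Phi_z(p_2)$. In a tree, $\dist(p_i,u)=|i-i_0|+c$ for some integers $i_0,c$. If $i_0\ge2$, then $\Phi_z(p_0)\ge\Phi_z(p_2)+2$, contradicting the minimality of $p_0$. So $i_0\le1$, and
\[
\Phi_z(p_s)\ge\Phi_z(p_2)+s-2\ge\Phi_z(p_0)+s-2.
\]
Symmetrically, $\Phi_{z'}(p_0)\ge\Phi_{z'}(p_s)+s-2$. Adding gives $2s-4\le4K$, so $s\le3K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\eta=\eps/3$, and take $L$ and $\lambda$ from Fact~\ref{fact:mix}.

\emph{The function.} Let $\cX=\Sigma\times\cQ$. The first $n$ records form block $0$. Their $\Sigma$-components form a string $z$, and we set $v=\Dec(z)$ and $g_0=g(z)$. Then, for $r=1,\dots,R$, there is a \emph{readout} of $(2m+1)\lceil M/D\rceil$ steps, followed by block $r$ of $2A$ records. Let $q_r$ be the most frequent $\cQ$-component in block $r$, and let $g_r$ be the positive part of its count minus $A$. Records outside the blocks are ignored. All of this fits by \eqref{eq:length}.

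Put $\mu_i=\max\{0,g_i-L-1\}\in[0,M]$. For $q=(q_1,\dots,q_{r-1})$, let $F_{r,1},\dots,F_{r,2m}$ list the real and imaginary parts of
\begin{equation}\label{eq:values}
\frac1Z\Bigl(\min_{0\le i<r}\mu_i\Bigr)\,\phi\bigl(w_q(v)_t\bigr),\qquad t\in[m].
\end{equation}
During readout $r$, the function $f$ interpolates linearly through $0,F_{r,1},\dots,F_{r,2m},0$, taking $\lceil M/D\rceil$ steps between consecutive entries. At all other times $f=0$. Consecutive entries differ by at most $2M/Z\le M$, so the drift is at most $D$.

Changing a record in block $i$ changes $g_i$ by at most $1$. There are two cases.
\begin{enumerate}
\item[(I)] One of the two values of $g_i$ is $0$. Then $\mu_i=0$ for both streams, and $f$ is unchanged.
\item[(II)] Both values are positive. Then all queries are unchanged, and $v$ moves by at most $3K$. So \eqref{eq:values} changes by at most $(1+6\pi K\kappa)/Z\le1$.
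\end{enumerate}
Thus $f$ has sensitivity at most $1$.

\emph{The oblivious algorithm.} After block $i$, compute $\tilde\mu_i=\mu_i+\Lap(1/\eta)$. Also toss a coin that succeeds with probability $\lambda(g_i-1)$ if $g_i\ge1$, and never succeeds if $g_i=0$. While all coins have succeeded, obtain the vector $\tilde w^r$ for round $r$ from the oblivious solver, run on $v$ and the queries so far. After a coin fails, draw all later $\tilde w^r$ independently and uniformly from $\Z_M^m$. Output the values of $f$ with $\tilde\mu_i$ and $\tilde w^r$ substituted in \eqref{eq:values}.

With probability at least $0.995-2/T$, all Laplace noises are at most $2\ln(T)/\eta$ in magnitude, no coin with $\mu_i>0$ fails, and the solver is within $\kappa$ of its targets. A uniform $\tilde w^r$ is then used only when $\min_{i<r}\mu_i=0$. So the error is at most $(6\ln(T)/\eps+2\pi\kappa)/Z\le1$.

For privacy, change a record in block $i$. The sequence of $\tilde\mu$'s is $(\eta,0)$-DP and independent of the $\tilde w$'s. It therefore suffices to show that the two sequences of $\tilde w$'s are $(2\eta,\delta)$-indistinguishable.

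In case (II), the $\tilde w$'s are a post-processing of two independent objects: the coins and the solver's complete output sequence. The former are $(\eta,0)$-indistinguishable by Fact~\ref{fact:mix}. The latter are $(\eta,\delta)$-indistinguishable by group privacy over $3K$ steps.

In case (I), condition on the coins and vectors produced before coin $i$. These have the same law on both streams. If a coin has already failed, the remaining vectors have the same law too. Otherwise they have the uniform law $P$ on one stream, and law $(1-p)P+pP'$ on the other, for some $P'$ and $p\le\eta/(2H)$. If $\delta=0$, then $P'\le M^{mR}P$ and Fact~\ref{fact:mix} applies. If $\delta>0$, the total variation distance is at most $p\le\delta$.

\emph{The lower bound.} An adaptive $(\eps',\delta')$-DP algorithm with error $M/(4Z)$ would give an adaptive solver. Feed it $\Enc(v)$ in block $0$ and $2A$ copies of $q_r$ in block $r$, with fixed symbols everywhere else. Then every $\mu_i$ equals $M$. Multiply its estimates of the $F_{r,t}$ by $Z/M$, pair them into complex numbers, and project onto the unit disk. With probability at least $0.99$, all results are within $\sqrt2/4<\frac12$ of the required values. For adjacent vertices, an adversary can sample the coupling in Lemma~\ref{lem:encode}, submit the differing position as its challenge, and then imitate the analyst. So the transcripts are $(\eps',\delta')$-indistinguishable, contrary to the hypothesis.
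\end{proof}

Both lower bounds below use the same scores. Suppose that each edge of the cycle $\Z_M$ has a label, where $M\ge3$. For a label $\ell$, let $\psi_\ell(u)$ be the sum of $\phi(u)-\phi(u')$ over the edges $uu'$ labeled $\ell$. For $a\in\mathbb C^m$ and $w\in\Z_M^m$, define
\[
\score_\ell(a,w)=\sum_{t=1}^m\operatorname{Re}\bigl(\overline{a_t}\,\psi_\ell(w_t)\bigr).
\]

\begin{lemma}\label{lem:score}
If $|a_t-\phi(w_t)|\le\frac12$ for all $t$, then $\sum_\ell\score_\ell(a,w)\ge8m/M^2$.
\end{lemma}

\begin{proof}
We have $\sum_\ell\psi_\ell(u)=2\phi(u)-\phi(u-1)-\phi(u+1)=4\sin^2(\pi/M)\phi(u)$. Also $4\sin^2(\pi/M)\ge16/M^2$ and $\operatorname{Re}(\overline{a_t}\phi(w_t))\ge\frac12$.
\end{proof}

\section{Separation with a Pure Oblivious Algorithm}\label{sec:pure}

The private data in this section includes $k$ keys of $d$ symbols each, and a history specifies a prefix for each key. An accurate private answer will reveal the next symbol of at least one key. An oblivious solver can spend its privacy budget on one random key. An adaptive analyst can exhaust that key and force the solver on to another.

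Set
\[
\eta=\frac\eps{27},\quad k=400\Bigl\lceil\frac{12}\eta\Bigr\rceil,\quad U=\lceil4k^2e^{800}\rceil,\quad B=(2U)!,\quad\kappa=30k^2U,\quad R=\frac{kd}{400}.
\]
All of these except $R$ are constants. Let $I=[16]^{2d}$ and $N=|I|=2^{8d}$. Let $M$ be a multiple of $20k^2U$, let $m=\lceil400k^2U^2M^2\ln N\rceil$, and assume $m\le T$. In this section $L$ and $\lambda$ come from Fact~\ref{fact:mix} with parameters $\eta$ and $U^{2d}$.

\begin{lemma}\label{lem:sampler}
There are vectors $h_i\in\Z_B^m$, for $i\in I$, with the following property. For any functions $\chi_1,\dots,\chi_m:\Z_B\to[-1,1]$, all but at most $T^2$ indices $i$ satisfy
\[
\Bigl|\sum_t\bigl(\chi_t(h_{i,t})-\Ex_{u\in\Z_B}\chi_t(u)\bigr)\Bigr|\le3\sqrt{m\ln N}.
\]
\end{lemma}

\begin{proof}
Choose the $h_i$ independently and uniformly. Rounding function values to multiples of $1/m$ changes the left side by at most $1$, and leaves $(2m+1)^{mB}$ families. For a fixed rounded family and a fixed $i$, Hoeffding's inequality bounds the probability of exceeding $3\sqrt{m\ln N}-1$ by $N^{-2}$. So $T^2$ or more indices exceed it with probability at most $N^{-T^2}$. Finally, $(2m+1)^{mB}N^{-T^2}<1$.
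\end{proof}

\begin{definition}[The problem $\cG_1$]\leavevmode
\begin{itemize}
\item \textbf{Queries.} Let $\cQ=[k]\times[U]$. Given a history, let $p_j$ be the string of symbols $c$ from its queries $(j,c)$, truncated to length $d$. Key $j$ is \emph{alive} if $|p_j|<d$. At most $k/400$ keys die along any query sequence. For $x=(x_1,\dots,x_k)\in([U]^d)^k$ and alive $j$, let $\nxt(x_j,p_j)$ be the symbol following $p_j$ in $x_j$ if $p_j$ is a prefix of $x_j$, and $1$ otherwise.

\item \textbf{Labels.} Divide the cycle $\Z_M$ into \emph{gates} of $U$ consecutive edges. Group the gates into \emph{zones} of $20k$ consecutive gates, and number the zones $1,\dots,k$ periodically. Given a history, a zone numbered $j$ is owned by $j$ if $j$ is alive, and otherwise by the least alive key. In a zone owned by $j$, the $c$th edge of each gate has label $(j,c)$. This label is \emph{closed} for $x$ if $c=\nxt(x_j,p_j)$, and \emph{open} otherwise. Each gate has one closed edge, so deleting the closed edges leaves arcs with fewer than $2U$ vertices.

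\item \textbf{Rotations.} A \emph{table} $w$ has an entry $w_q\in\Z_M^m$ for each history $q$. For $h\in\Z_B^m$, the table $\rho_{x,h}w$ is obtained by shifting each $w_{q,t}$ cyclically by $h_t$ places within its arc, where the arcs are those for $x$ and $q$. Every arc size divides $B$, so $\rho_{x,h}\rho_{x,h'}=\rho_{x,h+h'}$.

\item \textbf{Graph.} Take the complete $U$-ary tree of depth $kd$, and identify its leaves with the tuples $x$. Attach to each leaf $x$ a path of new vertices $(x,0),\dots,(x,L),(x,*)$, in this order. The vertices of $G$ are the triples $(\nu,i,w)$, where $\nu$ is a node of the enlarged tree, $i\in I$, and $w$ is a table. There are two types of edge. The first moves $\nu$ to an adjacent node and keeps $(i,w)$. The second joins $((x,*),i,w)$ to $((x,*),i',\rho_{x,h_{i'}-h_i}w)$ when $i$ and $i'$ differ in one coordinate.

\item \textbf{Targets.} The target of $(\nu,i,w)$ for history $q$ is $w_q$.
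\end{itemize}
\end{definition}

The degree is at most $U+1+30d$, and adjacent targets are within $2U\le\kappa$. On the path attached to $x$, write $w^\circ=\rho_{x,-h_i}w$. Edges of the second type preserve $w^\circ$.

\subsection{Algorithm for the Oblivious Setting}

\begin{theorem}\label{thm:pure-alg}
The problem $\cG_1$ has an oblivious $(\eta,0)$-solver.
\end{theorem}

The solver usually just rounds the target. To achieve pure privacy, it sometimes first applies a random program of rotations, with shorter programs more likely. The point is that one more rotation can be simulated at a cost of about one key's length, although a rotation depends on all $k$ keys.

For $j\in[k]$, cut the $(10kU)$th edge of every zone numbered $j$. Let $\Round_j$ map each point of the cycle to the first point of its piece, and apply it to vectors coordinatewise. It moves a point by less than $20k^2U$.

\begin{lemma}[Locality]\label{lem:local}
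Let $j$ be alive for $q$. Apply rotations $\rho_{x^1,h^1},\dots,\rho_{x^b,h^b}$ to a table, where $b\le k$. Then $\Round_j$ of the resulting entry for $q$ depends on $x^1,\dots,x^b$ only through the symbols $\nxt(x^1_j,p_j),\dots,\nxt(x^b_j,p_j)$.
\end{lemma}

\begin{proof}
Each rotation moves a point by less than $2U$. A point that starts farther than $2kU$ from the ends of all cut edges stays in its piece. Any other point stays within $4kU$ of an end of one cut edge. The arcs it visits, with their bounding edges, then lie in the zone of that edge. This zone is owned by $j$.
\end{proof}

A random \emph{program} is generated as follows, with all guesses and instructions uniform and independent.
\begin{enumerate}
\item Choose $j\in[k]$ uniformly, and a depth $b\ge0$ with probability $\frac{399}{400}\cdot400^{-b}$.
\item For the first $\min\{b,k\}$ keys $l$ in the cyclic order $j,j+1,\dots$, choose a \emph{guess} $y_l\in[U]^d$. For the other keys put $y_l=1^d$.
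\item Choose $b$ \emph{instructions}. An instruction consists of an index $i\in I$, a sign $\sigma$, and a pair $(e_l,c_l)\in[d]\times[U]$ for each $l\in[k]$. It denotes the rotation $\rho_{x',\sigma h_i}$, where $x'_l$ is $y_l$ with its $e_l$th symbol replaced by $c_l$.
\end{enumerate}
To run the program on $w$, apply its instructions in order to obtain a table $w'$. In a round with history $q$, test whether $j$ is alive and $p_l$ is a prefix of $y_l$ for every guessed key $l$. Output $\Round_j(w'_q)$ if so, and the zero vector otherwise. For a fixed query sequence, let $P_w$ be the law of the output sequence.

\begin{lemma}\label{lem:dominate}
For every fixed query sequence, all $x,i,w$, and each sign $\sigma$, we have $P_{\rho_{x,\sigma h_i}w}\le U^{2d}P_w$ pointwise.
\end{lemma}

\begin{proof}
We map each program $\Pi$ of depth $b$ to a program $\Pi^+$ of depth $b+1$ whose outputs on $w$ equal those of $\Pi$ on $\rho_{x,\sigma h_i}w$.

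Keep $j$ and the existing guesses. If $b<k$, one more key $l$ needs a guess. Choose it to extend the final value of $p_l$ in the fixed query sequence. The two programs then pass the test in the same rounds.

Keep the old instructions, and put a new one first, with index $i$ and sign $\sigma$. For each $l$, using the strings $y_l$ of $\Pi^+$, let $e_l$ be the first position at which $x_l$ and $y_l$ differ, or $d$ if there is none. Let $c_l$ be the $e_l$th symbol of $x_l$. We claim that, in every round that passes the test, the resulting $x'$ satisfies
\begin{equation}\label{eq:next}
\nxt(x'_l,p_l)=\nxt(x_l,p_l)\quad\text{for every alive key $l$ guessed by $\Pi^+$}.
\end{equation}
If $|p_l|<e_l$, this holds because $x_l$ and $x'_l$ agree on their first $e_l$ symbols. If $e_l\le|p_l|<d$, then $p_l$, being a prefix of $y_l$, is a prefix of neither string.

If $b\ge k$, all keys are guessed and no guess has changed. By \eqref{eq:next} the outputs agree. If $b<k$, both computations apply $b+1\le k$ rotations to $w$, with the same shift vectors. Corresponding rotations have the same next symbol for key $j$. For the first rotation this is \eqref{eq:next}. Later rotations exist only if $b\ge1$, and then $y_j$ is unchanged. By Lemma~\ref{lem:local} the outputs again agree.

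The map $\Pi\mapsto\Pi^+$ is injective, and
\[
\Pr[\Pi]/\Pr[\Pi^+]\le400\cdot U^d\cdot2N(dU)^k\le U^{2d}.
\]
Summing over the programs that give a particular output proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure-alg}]
At $(\nu,i,w)$, the solver runs a random program on either $w$ or $w^\circ$. It chooses between them so that its output law is
\[
\begin{cases}
P_w&\text{if $\nu$ is in the original tree},\\
(1-\lambda(s))P_w+\lambda(s)P_{w^\circ}&\text{if }\nu=(x,s),\\
P_{w^\circ}&\text{if }\nu=(x,*).
\end{cases}
\]
Lemma~\ref{lem:dominate} gives $P_{w^\circ}\le U^{2d}P_w$ and $P_w\le U^{2d}P_{w^\circ}$. By Fact~\ref{fact:mix}, the laws at the ends of an edge of the first type are $(\eta,0)$-indistinguishable. At the ends of an edge of the second type they are equal.

With probability at least $1-\frac2{400}$, the depth is $0$ and key $j$ never dies. Every output is then $\Round_j(w_q)$ or $\Round_j(w^\circ_q)$, which is within $20k^2U+2U\le\kappa$ of the target.
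\end{proof}

\subsection{Lower Bound for the Adaptive Setting}

\begin{theorem}\label{thm:pure-lb}
For a sufficiently large constant $C$, the problem $\cG_1$ has no adaptive $(1,T^{-C})$-solver.
\end{theorem}

We first use an analyst who knows $x$ to find, in each round, a key whose next symbol the answer exposes. We then replace that analyst by one who only guesses which key is exposed. Guessing costs a factor of $k$ per round, while each recovered symbol is worth a factor of $U$.

\begin{proof}
Suppose that such a solver exists, and let $\delta'=T^{-C}$. Draw $x$, $i$, and $w^\circ$ independently and uniformly, and put $w=\rho_{x,h_i}w^\circ$. Rotations are bijections, so $(i,w)$ is independent of $x$. Run the solver at $v=((x,*),i,w)$.

\emph{The informed analyst.} In a round with history $q$ and answer $a$, call $\score_\ell(a,w_q)$ the \emph{actual score} of label $\ell$. Its \emph{mean score} is the expectation of $\score_\ell(a,(\rho_{x,h}w^\circ)_q)$ over uniform $h\in\Z_B^m$. A uniform shift makes each point uniform on its arc. If $\ell$ is open, both ends of each edge labeled $\ell$ lie in one arc, so $\psi_\ell$ sums to zero on every arc. Hence open labels have mean score zero.

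The \emph{informed analyst} issues as its next query the label with the largest mean score. This analyst depends on $x$ and $w^\circ$, but not on $i$.

Let $\theta=2m/(kUM^2)$. Call a transcript \emph{bad for $i$} if in some round some actual score differs from its mean score by more than $\theta$. We have $|\psi_\ell|\le4\pi/M$, and $(4\pi/M)\cdot3\sqrt{m\ln N}\le\theta$ by the choice of $m$. So for fixed $x$ and $w^\circ$, Lemma~\ref{lem:sampler} shows that each transcript is bad for at most $RkUT^2$ indices.

Fix $i_0\in I$. The vertex $((x,*),i_0,\rho_{x,h_{i_0}}w^\circ)$ is within distance $2d$ of $v$, and the transcript there is independent of $i$. Apply group privacy for each $(x,i,w^\circ)$ and average. The transcript at $v$ is bad for $i$ with probability at most
\[
e^{2d}\bigl(RkUT^2/N+\delta'\bigr)\le0.01.
\]
With probability at least $0.98$, then, the run is accurate and not bad.

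Consider a round of such a run. There are at most $kU$ labels, so by Lemma~\ref{lem:score} some actual score is at least $4\theta$. The issued label $(j,c)$ therefore has mean score at least $3\theta$. It is closed, and its actual score is at least $2\theta$. Each other label $(j,c')$ is open and has actual score at most $\theta$. Two conclusions follow.
\begin{enumerate}
\item[(i)] By induction on the rounds, every $p_j$ remains a prefix of $x_j$.
\item[(ii)] The symbol $c$ uniquely maximizes the actual score among the labels of key $j$.
\end{enumerate}

\emph{The blind analysts.} A \emph{schedule} is a sequence $(j_1,\dots,j_R)\in[k]^R$ in which no key occurs more than $d$ times. The informed analyst always follows some schedule, since labels name only alive keys. The \emph{blind analyst} for a schedule issues, in round $r$, the label $(j_r,c)$ with the largest actual score. It depends only on the schedule and $w$. It \emph{wins} if after all $R$ queries every $p_j$ is a prefix of $x_j$.

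Suppose the informed run satisfies (i) and (ii). With the same solver coins, the blind analyst for that run's schedule produces the same transcript, and wins. So the winning probabilities at $v$, summed over all schedules, are at least $0.98$.

Now run the solver at $(\text{root},i,w)$, which is within distance $s=kd+L+2$ of $v$. The transcript of a blind analyst is then independent of $x$, so it wins with probability $U^{-R}$. Group privacy gives
\[
0.98\le k^Re^s\bigl(U^{-R}+\delta'\bigr).
\]
We have $kd=400R$ and $L+2\le6d\ln(U)/\eta\le\frac R2\ln U$. Hence
\[
k^Re^sU^{-R}\le\bigl(ke^{400}/\sqrt U\bigr)^R\le2^{-R}.
\]
Also $k^Re^s=T^{O(1)}$, so $k^Re^s\delta'\le0.01$ for large $C$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, setting (a)]
Apply Theorem~\ref{thm:transfer} to $\cG_1$ with $K=3$ and $\delta=0$, using Theorems~\ref{thm:pure-alg} and~\ref{thm:pure-lb}. Here $\Delta,R,Z=O(\log T)$. For $M\le T$, each of $m,A,n$ is $\widetilde O(M^2)$. So the left side of \eqref{eq:length} is $\widetilde O(M^2+M^3/D)$. We can therefore satisfy \eqref{eq:length}, which also gives $m\le T$, with a multiple $M$ of $20k^2U$ that is at least $W/\log^{O(1)}T$. Then $M/(4Z)\ge W/\log^CT$ for large $C$.
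\end{proof}

\section{Separation with Constant Adaptive Privacy Parameters}\label{sec:const}

The preceding proof applies group privacy along long paths, which requires a small $\delta'$. We now give a problem whose lower bound compares only vertices at distance one or two.

Let $Q=d^8$, and let $k$ be the least power of two that is at least $10^6Q^2$. Let $M$ be a multiple of $2k$, and let $m$ be the least power of four that is at least $10^4k^3M^2$. Identify $[m]$ with $\mathbb F_2^{\log_2m}$. Put $R=k$, $\kappa=2k$, and $c(u)=\cos(2\pi u/Q)$.

\begin{definition}[The problem $\cG_2$]\leavevmode
\begin{itemize}
\item \textbf{Queries.} Let $\cQ=[k]$. A history determines the nonempty set $J$ of indices that have not been queried.

\item \textbf{Vertices and targets.} A vertex is a pair $(x,w)$, where $x\in\Z_Q^k$ and $w$ has an entry $w_J\in\Z_M^m$ for each nonempty $J\subseteq[k]$. The target is $w_J$.

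\item \textbf{Labels.} Given $J$, label the edges of $\Z_M$ periodically by $(1,+),(1,-),\dots,(k,+),(k,-)$, and then replace each index outside $J$ by $\min J$. The edges of each sign form a matching. The label $(j,\sigma)$ is \emph{wrong} for $x$ if $\sigma c(x_j)<-0.01$.

\item \textbf{Edges of the first type.} Let $\cH\subseteq\{\pm1\}^k$ consist of the rows of a Hadamard matrix and their negatives. Join $(x,w)$ to $(x+\chi,w)$ for each $\chi\in\cH$.

\item \textbf{Edges of the second type.} For $i\in[k]$, a sign $\sigma$, and $h\in\mathbb F_2^{\log_2m}$, define a map $\tau_{i,\sigma,h}$ on vertices. It considers each $w_{J,t}$ with $|J|=i$ and $\langle h,t\rangle=1$. If this point is an end of an edge whose label for $J$ has sign $\sigma$ and is wrong for $x$, it moves to the other end. Nothing else changes. Join each vertex to its image, if different, whenever $h$ is supported on the first half or on the second half of its coordinates.
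\end{itemize}
\end{definition}

The degree is at most $2k+4k\sqrt m$, and adjacent targets are within distance $1$. We have $\tau_{i,\sigma,h}\tau_{i,\sigma,h'}=\tau_{i,\sigma,h+h'}$. So for every $h$, the map $\tau_{i,\sigma,h}$ is an involution that moves each vertex by distance at most $2$.

\subsection{Algorithm for the Oblivious Setting}

\begin{theorem}\label{thm:const-alg}
For $K=d+1$ and $\delta=T^{-\log_2T}$, the problem $\cG_2$ has an oblivious $(\frac\eps{9K},\frac\delta{9K})$-solver.
\end{theorem}

The solver rounds at a label that is not wrong, and keeps that label for as long as it can.

\begin{proof}
Draw independent $\xi_j\sim\Lap(d^{-3})$, and let $\sigma_j$ be the sign of $c(x_j)+\xi_j$. Choose a current index $j$ uniformly from $[k]$. Whenever it leaves $J$, replace it by a uniform element of $J$. In each round, delete the edges labeled $(j,\sigma_j)$ and output, for each $t$, the first point of the arc containing $w_{J,t}$. Arcs have at most $2k$ vertices, so the error is always at most $\kappa$.

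Fix the queries. Given the earlier replacement times, the current index is uniform on $J$. A query that shrinks $J$ from size $i$ therefore causes a replacement with conditional probability $1/i$. If $Y$ counts the replacements, then $\Ex[2^Y]\le\prod_{i=2}^k(1+1/i)\le k$. So more than $d^3$ indices are used with probability at most $k2^{-d^3}$.

Consider an edge of the first type. The sequence of indices is independent of the vertex and the noise, so we may condition on it. The outputs depend on $x$ only through the signs $\sigma_j$ of the indices used. Each $c(x_j)$ changes by at most $2\pi/Q$. If at most $d^3$ indices are used, the privacy loss is at most $2\pi d^6/Q$. Thus the outputs are $(2\pi/d^2,\ k2^{-d^3})$-indistinguishable.

For an edge of the second type, use the same coins at both ends. Except with probability $ke^{-d^3/100}$, all $|\xi_j|\le0.01$, so no label $(j,\sigma_j)$ is wrong. Then no point crosses a deleted edge, and the outputs coincide. Since $\delta\ge2^{-d^2}$, both bounds suffice for large $T$.
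\end{proof}

\subsection{Lower Bound for the Adaptive Setting}

\begin{theorem}\label{thm:const-lb}
The problem $\cG_2$ has no adaptive $(\frac15,\frac1{20})$-solver.
\end{theorem}

The analyst reads off the label with the largest score and withdraws its index. Privacy on edges of the second type forces most of these labels not to be wrong. Together they reveal too much about $x$, violating privacy on edges of the first type.

\begin{proof}
Suppose that such a solver exists, and run it at a uniformly random vertex $(x,w)$. In round $r$, with current set $J_r$, the analyst finds the label $(j,\sigma)$ maximizing $\score_{(j,\sigma)}(a^r,w_{J_r})$. It records $y_j=\sigma$ and queries $j$. This analyst depends on $w$ but not on $x$. We have $|J_r|=k-r+1$, and the $k$ rounds determine a vector $y\in\{\pm1\}^k$.

\emph{Step 1: each recorded label is wrong with probability at most $0.234$.} Fix a round $r$ and a sign $\sigma$, and put $\theta=4m/(kM^2)$. Let $E$ be the event that some label of sign $\sigma$ that is wrong for $x$ has score at least $\theta$ in round $r$.

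Draw a uniform $h$ and let $(x,w')=\tau_{k-r+1,\sigma,h}(x,w)$. Consider a second experiment in which the solver receives $(x,w')$, while the analyst and the scores still use $w$. The pair $(x,w')$ is independent of $h$. Before round $r$, the analyst reads only entries on which $w$ and $w'$ agree. So in this experiment $h$ is independent of $(x,w',J_r,a^r)$, and we condition on the latter.

Let $\ell$ be a wrong label of sign $\sigma$. Swapping the ends of all wrong edges of sign $\sigma$ negates $\psi_\ell$, because these edges form a matching that includes every edge labeled $\ell$. Therefore
\[
\score_\ell(a^r,w_{J_r})=\sum_t(-1)^{\langle h,t\rangle}\operatorname{Re}\bigl(\overline{a^r_t}\,\psi_\ell(w'_{J_r,t})\bigr).
\]
By orthogonality, the second moment over $h$ is at most $m(2\pi/M)^2\le40m/M^2$. Markov's inequality and a union bound over at most $k$ labels show that $E$ has probability at most $40km/(M^2\theta^2)\le1/4000$ in the second experiment.

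The solver's inputs in the two experiments are within distance $2$. Apply group privacy for each $(x,w,h)$ and average. In the original experiment,
\[
\Pr[E]\le\frac{e^{2/5}}{4000}+\frac{1+e^{1/5}}{20}\le0.112.
\]
In an accurate run, the largest of the at most $2k$ scores is at least $\theta$, by Lemma~\ref{lem:score}. So the recorded label is wrong with probability at most $2(0.112)+0.01=0.234$.

\emph{Step 2: $y$ is correlated with $x$.} Let $S(x,y)=\sum_jy_jc(x_j)$. Its $j$th term is at least $|c(x_j)|-0.02$ if $(j,y_j)$ is not wrong, and is always at least $|c(x_j)|-2$. As $Q$ grows, $\Ex|c(x_j)|$ tends to $2/\pi>0.63$. Hence $\Ex[S]\ge(0.63-0.02-0.468)k\ge0.14k$. Since $S\le k$,
\begin{equation}\label{eq:corr}
\Pr[S(x,y)\ge k/20]\ge0.09.
\end{equation}

\emph{Step 3: this correlation violates privacy.} Let $\vartheta=2\pi/Q$. For fixed $x,y$ and uniform $\chi\in\cH$,
\[
S(x+\chi,y)=S(x,y)\cos\vartheta-\sin\vartheta\sum_j\chi_jy_j\sin(\vartheta x_j).
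\]
The last term has second moment at most $40k/Q^2$, and $1-\cos\vartheta\ge8/Q^2$. By Markov's inequality, whenever $S(x,y)\ge k/40$,
\begin{equation}\label{eq:drop}
\Pr_\chi\bigl[S(x+\chi,y)\ge S(x,y)\bigr]\le\frac{40k/Q^2}{(k/(5Q^2))^2}=\frac{1000Q^2}k\le0.001.
\end{equation}

Draw $\chi$ independently of everything else, and let $x'=x+\chi$. Let $E'$ be the event that $S(x,y)\ge k/20$ and $S(x,y)>S(x',y)$. By \eqref{eq:corr} and \eqref{eq:drop}, $\Pr[E']\ge0.089$.

Now give the solver the adjacent vertex $(x',w)$ instead. Then $-\chi$ is uniform on $\cH$ and independent of $(x',y)$. The event $E'$ implies both $S(x',y)\ge k/20-2\pi k/Q\ge k/40$ and $S(x'-\chi,y)>S(x',y)$. By \eqref{eq:drop}, it now has probability at most $0.001$. Privacy, applied for each $(x,w,\chi)$ and averaged, gives $0.089\le0.001e^{1/5}+0.05$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, setting (b)]
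Apply Theorem~\ref{thm:transfer} to $\cG_2$ with $K=d+1$ and $\delta=T^{-\log_2T}$, using Theorems~\ref{thm:const-alg} and~\ref{thm:const-lb}. Here $R,\kappa,Z$ are polylogarithmic in $T$. For $M\le T$, we have $\Delta,A=\widetilde O(M)$ and $(2\Delta)^{1/(K-1)}=O(1)$. So $n$ and $m$ are $\widetilde O(M^2)$, and the left side of \eqref{eq:length} is $\widetilde O(M^2+M^3/D)$. We can therefore take $M$ to be a multiple of $2k$ that is at least $W/\log^{O(1)}T$, and the claimed bound follows.
\end{proof}

\end{document}
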